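\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title{Linear Private Contiguous-Block Retrieval with Unequal Message Lengths Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{Private Contiguous-Block Retrieval (PCBR)}, a user privately downloads $D$ consecutive messages out of $K$ from $N$ replicated, non-colluding servers. For messages of equal length, Issa and Heidarzadeh showed that a simple converse bound is attained by a linear scheme over every field. We allow arbitrary nonnegative message lengths, so that some messages may be empty. Does contiguity still make the problem tractable? We show that it does not, for every fixed $N\ge2$ and $D\ge3$. From any matroid we compute an instance and a target rate that a linear scheme attains exactly when the matroid is multilinear over the field of the scheme. It follows that no algorithm decides whether the linear capacity equals the converse bound, and that the subpacketization needed by linear schemes to attain this bound has no computable upper bound. We also give instances whose linear capacity depends on the characteristic of the field, and an instance whose capacity is achieved by nonlinear schemes and exceeds the linear capacity over all finite fields.
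\end{abstract}

\section{Introduction}
This paper studies the \emph{Private Contiguous-Block Retrieval (PCBR)} problem of Issa and Heidarzadeh~\cite{PCBR} when the messages have unequal lengths. Each of $N$ non-colluding servers stores the same $K$ messages in a fixed order. A user wants $D$ consecutive messages, and no server may learn which ones.

Unequal lengths are common in the applications that motivate PCBR. Video chunks of equal duration, for example, differ in size after compression. If each message is cut into unit pieces, the same model describes ranges of varying length in a database of equal-size records.

The problem lies between two solved variants of Private Information Retrieval (PIR)~\cite{SJ}. Equal lengths are treated for all $D$ in~\cite{PCBR}, and unequal lengths are treated for $D=1$ in~\cite{VBU}. In both cases a linear scheme meets the converse bound obtained by conditioning on one candidate demand after another~\cite{SJ,CWJ,PSSR}. The tightness of this bound for other demand families, which include those of multi-message PIR~\cite{BU}, is raised as an open question in~\cite{PSSR}.

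In this work, we show that PCBR with unequal lengths contains the representability problem of every matroid, already for two servers and blocks of three messages. Here $K$ and the lengths are part of the input, and empty messages are allowed. It is therefore undecidable whether linear schemes attain the converse bound, either exactly or in the limit. The answer can also depend on the field, and there is an instance on which only nonlinear schemes achieve the capacity.

Reductions from matroids, and the use of the Fano and non-Fano matroids to defeat linear codes, come from network coding and index coding~\cite{DFZ,ESG,BKL}. The undecidable matroid problems that we use are due to K\"uhne and Yashfe~\cite{KY1,KY2}. In replicated PIR, nonlinear schemes are known to reduce storage~\cite{SJmulti,TSCstorage}, whereas our separation concerns the retrieval rate with full replication. The main difficulty here is that contiguous demands have no incidence structure in which to write down a matroid. In our construction the matroid is carried entirely by the message lengths.

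\section{Problem Setup}
We write $[i:j]$ for $\{i,\dots,j\}$, index the $N\ge2$ servers by $\mathbb Z_N$, and put $\gamma\coloneqq1-1/N$. Entropies are in $q$-ary units.

An \emph{instance} consists of $K$ and nonnegative integers $\ell_1,\dots,\ell_K$, not all zero. Write $\ell(T)\coloneqq\sum_{i\in T}\ell_i$. The messages $X_i$ are independent and uniform over $\F_q^{\ell_iL}$. The integer $L$ is chosen by the scheme and is called its \emph{subpacketization level}. The \emph{candidate sets} are all the blocks $W_j\coloneqq[j:j+D-1]$, $j\in[1:K-D+1]$.

To retrieve $X_W$ for a candidate set $W$, the user sends a random query $Q_n$ to each server $n$, independently of the messages. The answer $A_n$ is a function of $Q_n$ and the messages. The \emph{correctness condition} is that the queries and answers determine $X_W$. The \emph{privacy condition} is that the distribution of each $Q_n$ does not depend on $W$. A scheme is \emph{$\F_q$-linear} if, for each query, the answer is an $\F_q$-linear function of the messages.

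The \emph{cost} of a scheme is $\sum_nH(A_n|Q_n)/L$, and its \emph{rate} is $\max_j\ell(W_j)$ divided by its cost. The \emph{capacity} $C$ is the supremum of the rates of all schemes, and $C_q$ is the supremum over $\F_q$-linear schemes. The \emph{linear capacity} is $\sup_qC_q$. Scaling all lengths does not change the attainable rates, so we also use rational lengths.

The \emph{value} of a sequence $W^1,W^2,\dots$ of candidate sets is
\begin{equation}\label{eq:value}
\sum_{k\ge1}N^{-(k-1)}\,\ell\bigl(W^k\setminus(W^1\cup\dots\cup W^{k-1})\bigr).
\end{equation}
The cost of every scheme is at least the value of every sequence; see~\cite[Theorem~1]{CWJ} and~\cite[Section~IV-A]{PSSR}. We denote by $R^*$ the best resulting upper bound on $C$. Our goal is to understand when linear schemes reach $R^*$.

Consider a matroid with nonempty ground set $G$ and rank function $\rho$. It is \emph{multilinear} over $\F_q$ if there are an integer $t\ge1$ and $\F_q$-subspaces $U_e$, $e\in G$, with $\dim\sum_{e\in A}U_e=t\rho(A)$ for all $A\subseteq G$. It is \emph{almost multilinear} over a set $\cQ$ of prime powers if, for every $\epsilon>0$, these equations can be met to within $\epsilon t$ for some $t$ and some $q\in\cQ$.

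\section{Main Results}
Throughout this section, $N\ge2$ and $D\ge3$ are fixed, and instances may contain empty messages.

\begin{theorem}\label{thm:main}
From any matroid one can compute a PCBR instance and a rational number $R\ge R^*$ with the following properties.
\begin{enumerate}
\item[(i)] For every $q$, some $\F_q$-linear scheme has rate $R$ if and only if the matroid is multilinear over $\F_q$.
\item[(ii)] For every nonempty set $\cQ$ of prime powers, $\sup_{q\in\cQ}C_q=R$ if and only if the matroid is almost multilinear over $\cQ$.
\end{enumerate}
\end{theorem}

For the converse, we extract a representation of the matroid from the subspaces in which an optimal scheme aligns its interference. For achievability, we build a scheme around a given representation, adding messages whose lengths make a prescribed list of sequences attain the maximum in~\eqref{eq:value}.

\begin{theorem}\label{thm:undec}
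No algorithm decides whether a given instance has linear capacity $R^*$. Moreover, for each fixed $q$:
\begin{enumerate}
\item[(i)] no algorithm decides whether some $\F_q$-linear scheme has rate $R^*$;
\item[(ii)] among the instances that have such a scheme, the least subpacketization level of one is not bounded by any computable function of $(K,\ell_1,\dots,\ell_K)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:nonlinear}
There is an instance with $C_q=R^*$ for all even $q$ and $\sup_{q\ \mathrm{odd}}C_q<R^*$, and one with even and odd interchanged. There is also an instance for which, over every message alphabet,
\[
\sup_qC_q<C=R^*.
\]
\end{theorem}

\begin{remark}
For equal lengths, the scheme of~\cite{PCBR} attains $R^*$ over every field with $L=N^{\lceil K/D\rceil}$. Theorems~\ref{thm:undec} and~\ref{thm:nonlinear} show that the tightness of the bound, the independence of the field, and the existence of a formula for $L$ all fail for general lengths. The converse below covers all linear schemes, including unbalanced ones. The linear schemes we construct download equally from all servers.
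\end{remark}

\begin{remark}
Deleting the empty messages and cutting the others into unit pieces gives the same results for equal-length messages with a prescribed family of contiguous ranges of unequal lengths. We do not settle the case $D=2$, or the case in which all $\ell_i$ are positive and all blocks are candidates. Also, Theorem~\ref{thm:undec} concerns linear schemes; we do not prove that the equality $C=R^*$ is undecidable.
\end{remark}

\section{Converse Proofs}
We first restate matroid representability as a system of pairwise conditions on subspaces. We then show that an optimal linear scheme solves this system.

\subsection{Specifications}
A \emph{specification} has $m\ge2$ \emph{cells}, each consisting of two \emph{labels} $y$ and $\bar y$, where $\bar{\bar y}=y$. Each label has an integer $d_y\ge0$. Some pairs of labels from different cells are designated as \emph{links}, with at most one link between any two cells.

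A \emph{realization} consists of a scale $t\ge1$ and subspaces $U_y$ such that
\begin{equation}\label{eq:real}
\begin{aligned}
\dim U_y&=td_y,\\
\dim(U_y+U_{\bar y})&=t(d_y+d_{\bar y}),\\
\dim(U_y+U_z)&=t\max(d_y,d_z)\quad\text{for links }\{y,z\}.
\end{aligned}
\end{equation}
Thus the two subspaces of a cell are independent, and linked subspaces are nested. An \emph{approximate realization} over $\cQ$ is a sequence of families of subspaces, over fields with orders in $\cQ$, that satisfy~\eqref{eq:real} up to $o(t)$.

\begin{lemma}\label{lem:spec}
From any matroid one can compute a specification that has a realization over $\F_q$ (an approximate realization over $\cQ$) if and only if the matroid is multilinear over $\F_q$ (almost multilinear over $\cQ$).
\end{lemma}

\begin{proof}
For each $A\subseteq G$, take a cell with a label $[A]$ of dimension $\rho(A)$ and an unlinked label of dimension $0$. Link $[A]$ to $[A']$ whenever $A\subsetneq A'$. For each pair of disjoint nonempty sets $A,A'$ with $\rho(A\cup A')=\rho(A)+\rho(A')$, take a cell whose labels have dimensions $\rho(A)$ and $\rho(A')$. Link these labels to $[A]$ and $[A']$, respectively.

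A representation gives a realization by assigning $\sum_{e\in A}U_e$ to the labels that stand for $A$. Conversely, in a realization $U_{[A]}$ increases with $A$, and $U_{[A\cup A']}=U_{[A]}\oplus U_{[A']}$ for each pair as above. If $I$ is a basis of $A$, it follows that
\[
U_{[I]}=\bigoplus_{e\in I}U_{[\{e\}]}\subseteq\sum_{e\in A}U_{[\{e\}]}\subseteq U_{[A]}.
\]
Both ends have dimension $t\rho(A)$. The argument has finitely many steps, so it also holds with errors $o(t)$.
\end{proof}

The \emph{tests} of a specification are the empty set, the singletons $\{y\}$, and the links $\{y,z\}$. Ignoring empty filler messages, we say that an instance \emph{encodes} the specification with value $\Gamma$ if the following hold for some $\Delta>0$.
\begin{itemize}
\item[(E1)] The cells correspond to disjoint candidate sets. The set of a cell consists of three messages, $B=\{y,s,\bar y\}$, with $\ell_y=(N-1)d_y$, $\ell_{\bar y}=(N-1)d_{\bar y}$ and $\ell(B)=(N-1)\Delta$.
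\item[(E2)] For each test $\sigma$, some sequence of candidate sets covers all messages outside the cells and exactly the messages of $\sigma$ inside them. If it is continued by the cells, in nonincreasing order of their uncovered lengths, its value is $\Gamma$.
\end{itemize}

\subsection{Extracting a Realization from a Linear Scheme}
\begin{proposition}\label{prop:conv}
Let an instance encode a specification with value $\Gamma$. If an $\F_q$-linear scheme has cost $\Gamma$, then the specification has a realization over $\F_q$. If linear schemes over fields with orders in $\cQ$ have costs tending to $\Gamma$, then it has an approximate realization over $\cQ$.
\end{proposition}

\begin{proof}
Given the query to server $n$, let $M^n_i$ be the image of $X_i$ in its answer space. A \emph{term} $Y$ is an expression built from message indices using $+$ and $\cap$. It evaluates to a subspace $Y(M^n)$. We identify a set of messages with the sum of its members. Put
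\[
f(Y)\coloneqq\frac1{NL}\sum_n\mathbb E\dim Y(M^n).
\]
By privacy, $f$ does not depend on the demand, and the cost is $Nf([1:K])$. For a sequence of schemes, pass to a subsequence on which $f$ converges for all terms, and let $f$ be the limit.

Fix a demand $W$, and let $I_i$ be the image of $X_i$ in the direct sum of the $N$ answer spaces. By correctness, the messages in $W$ map injectively, and their image is independent of $\sum_{i\notin W}I_i$. The projection to server $n$ maps $Y(I)$ into $Y(M^n)$. Hence, for $S\subseteq W$ and any term $Y$ in messages outside $W$,
\begin{equation}\label{eq:dec}
\ell(S)L+\dim Y(I)\le\sum_n\dim(S+Y)(M^n).
\end{equation}
If $Y$ is a set, these projections are onto. This gives
\begin{equation}\label{eq:chain}
Nf(T)\ge\ell(T\cap W)+f(T\setminus W)
\end{equation}
for every set $T$. Since $Nf([1:K])=\Gamma$, equality holds in~\eqref{eq:chain} at every step of every sequence in (E2).

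\emph{Step 1: Alignment.} Fix a cell $B$, and let $Z$ be the union of the other cells. For the empty test, the cells may be taken in any order. Taking $B$ last gives $f(B)=\ell(B)/N=\gamma\Delta$. Taking it first gives $Nf(B+Z)=\ell(B)+f(Z)$. By~\eqref{eq:dec}, for the demand $B$, the kernel of each projection $Z(I)\to Z(M^n)$ then has expected dimension $o(L)$, and is zero for a scheme of cost exactly $\Gamma$.

A linear map $\pi$ commutes with sums, and $\pi(A\cap A')$ has codimension at most $\dim\ker\pi$ in $\pi A\cap\pi A'$. By induction on terms, $\mathbb E\dim Y(I)\ge\mathbb E\dim Y(M^n)-o(L)$ for every term $Y$ in $Z$. So~\eqref{eq:dec} gives $Nf(B+Y)\ge\ell(B)+f(Y)$, that is,
\begin{equation}\label{eq:mask}
f(B\cap Y)\le\gamma f(Y).
\end{equation}

\emph{Step 2: Tight terms.} Call $Y$ \emph{$B$-tight} if~\eqref{eq:mask} is an equality. We always have
\[
f(B\cap(Y+Y'))+f(B\cap Y\cap Y')\ge f(B\cap Y)+f(B\cap Y')
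\]
and $f(Y+Y')+f(Y\cap Y')=f(Y)+f(Y')$. Therefore sums and intersections of $B$-tight terms are $B$-tight.

Every cell $B'\ne B$ is $B$-tight, as we see by ending the sequence of the empty test with $B,B'$. For a label $y$ of $B'$, put $H_y\coloneqq B'\setminus\{y\}$. Ending the sequence of the test $\{y\}$ with $B,B'$ shows that $H_y$ is $B$-tight and that $f(H_y)=\gamma(\Delta-d_y)$.

\emph{Step 3: The realization.} Let $\Omega$ be the intersection of all $m$ cells. Since $H_y+H_{\bar y}$ is a cell,
\[
f(H_y\cap H_{\bar y})=\gamma(\Delta-d_y-d_{\bar y}).
\]
For a link with $d_y\ge d_z$, the last two steps of its sequence give $Nf(H_z+H_y)=Nf(H_z)+f(H_y)$, so
\[
f(H_y\cap H_z)=\gamma^2(\Delta-d_y).
\]
Now intersect these terms with the remaining cells, one at a time. By Step 2, each intersection multiplies $f$ by $\gamma$. Thus
\begin{align*}
f(\Omega)&=\gamma^m\Delta,\\
f(\Omega\cap H_y)&=\gamma^m(\Delta-d_y),\\
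f(\Omega\cap H_y\cap H_{\bar y})&=\gamma^m(\Delta-d_y-d_{\bar y}),\\
f(\Omega\cap H_y\cap H_z)&=\gamma^m(\Delta-\max(d_y,d_z)).
\end{align*}
Let $U_y$ be the annihilator of $\Omega\cap H_y$ in the dual of $\Omega$. Averaged over servers and queries, these subspaces satisfy~\eqref{eq:real} with $t=\gamma^mL$, up to $o(L)$. Direct sums whose multiplicities approximate the query probabilities give an approximate realization.

For a single scheme of cost $\Gamma$, the averaged equations are exact. They form a finite rational linear system in the probabilities of the possible dimension vectors. This system has a nonnegative solution, and hence a nonnegative rational one. The corresponding direct sum is a realization.
\end{proof}

\section{Achievability Proofs}
In this section, we construct the instance together with its schemes.

\begin{proposition}\label{prop:ach}
From any specification one can compute an instance that encodes it with some rational value $\Gamma$. A realization over $\F_q$ yields an $\F_q$-linear scheme of cost $\Gamma$. An approximate realization over $\cQ$ yields linear schemes over fields with orders in $\cQ$ whose costs tend to $\Gamma$.
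\end{proposition}

We start from the cells and repeatedly add messages and demands. Each demand will consist of at most three messages. The messages are placed on a line at the end.

\subsection{Arrangements}
An \emph{arrangement} is a vector space $M$ with a subspace $M_i$ for each message. It describes one server's answer, with $X_i$ mapped onto $M_i$. We write
\[
M_T\coloneqq\sum_{i\in T}M_i,\quad g(T)\coloneqq\dim M_T,
\]
and $g(i|T)\coloneqq g(T\cup\{i\})-g(T\setminus\{i\})$. We use $M_{-i}$ for the sum of all subspaces other than $M_i$, and put $p_i\coloneqq\dim M_i-\dim(M_i\cap M_{-i})$.

A \emph{summand} is a direct summand in a decomposition that splits every $M_i$. It has \emph{type} $Z$ if it lies in $M_i$ for $i\in Z$ and meets the other $M_i$ trivially. We freely replace an arrangement by a direct power and divide all dimensions by the exponent. Dimensions may therefore be rational, and a summand that has a type can be split in any rational proportion.

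To \emph{add a coin} is to replace $M$ by $N$ copies indexed by $t\in\mathbb Z_N$, each with weight $1/N$. The coin is \emph{on} in the copies with $t\ne0$. The \emph{shift by $n$} moves copy $t+n$ to copy $t$. Shifting a coin by $n$ at server $n$ is the usual way of generating side information in PIR~\cite{SJ,TSC}.

\subsection{The Three Building Blocks}
Each message is either \emph{open} or \emph{closed}, and each open message is \emph{kept} by certain tests. The \emph{state} $T_\sigma$ of a test $\sigma$ consists of the closed messages and the open messages kept by $\sigma$. The sequence for $\sigma$ in (E2) will undo the construction in reverse order, and its sets of uncovered messages will pass through these states. Some new messages are called \emph{keys}; keys are always closed.

\subsubsection{The core}
Let $\Delta\coloneqq(N+1)\max(1,\max_yd_y)$, and let $V$ be a space of dimension $\Delta$. For each cell $\{y,s,\bar y\}$, choose a decomposition
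\[
V=V_y\oplus V_s\oplus V_{\bar y},\quad\dim V_y=d_y,\quad\dim V_{\bar y}=d_{\bar y},
\]
and put $V^y\coloneqq V_s\oplus V_{\bar y}$. For each link, let $d_{yz}$ be the codimension of $V^y+V^z$ in $V$. Then $0\le d_{yz}\le\min(d_y,d_z)$.

Starting from $V$, add one coin for each cell. The subspaces of a cell are zero in the copies where its coin is off. In the other copies, $M_s$ is $V_s$, and $M_y$ is the sum of $V_y$ and a fixed subspace of $V_s$ of dimension $(N-1)d_y$. The same rule applies to $\bar y$. The lengths are those in (E1), so that
\[
\ell_y=\dim M_y,\qquad\ell_s=N\dim M_s.
\]
Each cell is a demand. The messages $s$ are closed. Each label $y$ is open and is kept by the tests that do not contain it.

We call this core \emph{uniform}. We also use a \emph{reference core}, in which the decompositions may vary from copy to copy. Its only requirement is that, for each link, the codimension above equals $d_{yz}\coloneqq\min(d_y,d_z)$ in the copies where exactly the two cells of the link are on. Coordinate subspaces achieve this, because two cells share at most one link. The reference core exists for every specification and will be used only to define the lengths.

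\subsubsection{Panels}
A panel prepares one or two open messages, its \emph{targets}, to be closed. The targets must be kept by the same tests. The panel adds the following open messages, called \emph{riders}:
\begin{itemize}
\item a \emph{counterweight} $v$ for each target, kept by the tests that do not keep the targets;
\item a \emph{control} $e$ for each test that keeps the targets, kept by that test only. A \emph{root panel} has no controls.
\end{itemize}
Let $\cP$ be the set of new controls. The panel also adds $k\ge3$ keys: one to which all its counterweights are attached, one attached to each control, and two idle keys. Each key, together with its attached riders, is a demand.

Let $\delta$ be the current dimension of $M$. Add summands of empty type: $P_0$, of dimension $N^k\delta$, and $P_i$ for each rider $i$. Then add one coin for each new key $c$. Let $M_c$ be the sum of the copies in which its coin is on, and put $\ell_c\coloneqq N\dim M_c$. Finally, add
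\begin{itemize}
\item a summand $F_i$ of type $\{i\}$ for each rider $i$;
\item for each target, with counterweight $v$, a summand $Q$ of type $\cP$ and a summand $E$ of type $\cP\cup\{v\}$.
\end{itemize}
Let $\Phi_i$ be the sum of the summands in this last list whose type contains $i$. For a rider $i$, put $\ell_i\coloneqq N\dim\Phi_i$ and
\[
M_i\coloneqq\Phi_i\oplus A_i\oplus(\text{copies of $P_i$ in which $i$'s key is on}).
\]
Here $A_i=0$ for a counterweight. For a control of $\sigma$, $A_i$ is the sum of all copies of $F_e$ over the earlier controls $e$ of $\sigma$.

For a control $e$, we set
\begin{equation}\label{eq:F}
\dim F_e\coloneqq N^{\Lambda}\Bigl(\delta+\sum_{\text{labels }y}\ell_y\Bigr).
\end{equation}
Here $\Lambda$ is the total number of keys in the whole construction, which depends only on the cells and links. The dimensions of $Q$, $E$ and $F_v$ are chosen below, and they will satisfy
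\begin{equation}\label{eq:private}
\dim F_i\ge\dim\Phi_i-\dim F_i,\qquad\dim F_i\ge\dim A_i
\end{equation}
for every rider. We can then choose $\dim P_i$ so that $\dim M_i=\ell_i$. Thus every message that will be a target or a counterweight has $\dim M_i=\ell_i$.

\subsubsection{Gates}
A gate closes a target $y$ and its counterweight $v$. It adds a key $b$ and the two demands $\{b,y\}$ and $\{b,v\}$. It requires a decomposition into summands
\[
M=M'\oplus\bigoplus_j(R_j\oplus Q_j),
\]
where $R_j$ has a type $Z_j$ containing neither $y$ nor $v$, the summand $Q_j$ has type $\cP$, and both have dimension $r_j$. Put $r\coloneqq\sum_jr_j$. We require four conditions.
\begin{itemize}
\item[(G1)] There are linear maps $h_j:M'\to R_j^{N-1}$ that are jointly surjective on $M_y\cap M_{-y}$, and $h_j$ vanishes on $M'\cap M_i$ for $i\notin Z_j\cup\{y\}$.
\item[(G2)] For every test $\sigma$ that does not keep $y$,
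\[
g(y|T_\sigma)=p_y+(N-1)\sum_{j:\,Z_j\cap T_\sigma=\emptyset}r_j.
\]
\item[(G3)] $M'$ has a summand of type $\cP\cup\{v\}$ and dimension $(N-1)r$.
\item[(G4)] $\ell_y-p_y=\ell_v-p_v$.
\end{itemize}
Let $\delta=\dim M$. Add a coin, and then a summand $F_b$ of type $\{b\}$ and dimension $\delta$. Let $M_b$ consist of $F_b$ and, in each copy where the coin is on, of $M'$ and the graph of an isomorphism $R_j\to Q_j$ for every $j$. Put
\begin{equation}\label{eq:lb}
\kappa\coloneqq(2N-1)\delta,\qquad\ell_b\coloneqq\kappa+p_y-\ell_y.
\end{equation}
Since $\ell_y\le\delta$, we have $\ell_b\ge2\delta\ge\dim M_b$.

Conditions (G3) and (G4) are arranged by the dimensions left open in the panel. Let $a=1$ for the first gate after the panel, and $a=N$ for the second. We set $\dim Q=ar$ and $\dim E=a(N-1)r$, and we solve
\begin{equation}\label{eq:Fv}
(N-1/a)\dim F_v=\ell_y-p_y-N\dim E.
\end{equation}
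When the gate is built, the copies of $Q$, $E$ and $F_v$ that retain their original types have $1/a$ of the original dimensions. The copy of $Q$ supplies the $Q_j$, the copy of $E$ gives (G3), and $p_v=\dim F_v/a$. So~\eqref{eq:Fv} is (G4). In the uses below, $p_y$ and $r$ do not depend on the dimensions being chosen.

The maps $h_j$ vanish on the subspaces of the panel's keys, which contain all but a fraction $N^{-3}$ or less of $M_y$. Hence $p_y+(N-1)r\le N^{-3}\ell_y$, and
\[
p_y+2N\dim E\le2N^2\bigl(p_y+(N-1)r\bigr)\le\ell_y.
\]
By~\eqref{eq:Fv}, $\dim F_v\ge\dim E$. Also $\dim Q+\dim E\le\ell_y$. Together with~\eqref{eq:F}, this proves~\eqref{eq:private}.

\subsection{The Construction}
It remains to specify the order of the operations and to verify (G1) and (G2).

\subsubsection*{Stage 1: Closing the labels}
For each label in turn, add a panel with this label as its target, followed by a gate. Let $\cP_z$ be the set of controls in the panel of $z$. Note that $\cP_z$ meets $T_\sigma$ exactly when $z\notin\sigma$.

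Let $\beta\coloneqq\gamma N^{-(m-1)}N^{-u}$, where $u$ is the current number of keys. Ignore summands that lie in the subspace of a key or of a message $s$. Then an open label $y$ meets only the following summands.
\begin{itemize}
\item[(a)] Copies of $V$ in which the cell of $y$ and at least one other cell are on. Those with exactly one given other cell on have total weight $(N-1)\beta$.
\item[(b)] A summand of type $\{y\}$ and dimension $\beta d_y$.
\item[(c)] For each closed label $z$ linked to $y$, a summand $R\oplus Q$ with $\dim R=\dim Q=(N-1)\beta d_{yz}$. In it, $y$ has the subspace $R$, each member of $\cP_z$ has $Q$, the gate key of $z$ has the graph of an isomorphism $R\to Q$, and all other messages have zero.
\end{itemize}
In case (c), a further summand of type $\cP_z$ and dimension $\beta d_{yz}$ is set aside for $y$. This description holds for the core, and each panel key preserves it by dividing all the dimensions by $N$. We now define the gate of $y$ and check that it also preserves the description.

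The index $j$ runs over the labels $z$ linked to $y$, and $r_z\coloneqq\beta d_{yz}$.

If $z$ is open, put $Z_z=\{z\}$ and take $R_z$ inside summand (b) of $z$. On the copies of $V$ in (a) where exactly the cells of $y$ and $z$ are on, let $h_z$ be the quotient map onto $V/(V^y+V^z)$.

If $z$ is closed, put $Z_z=\cP_z$ and let $R_z$ be the summand set aside for $y$. On summand (c), let $h_z$ be the quotient by the graph.

In both cases $h_z$ is zero on all other summands, and its image has dimension $(N-1)r_z$. The maps $h_z$ live on different summands. On its summand, $h_z$ maps the part of $M_y$ onto the image, and that part lies in $M_{-y}$. This proves (G1).

We have $p_y=\beta d_y$. The state of the test $\{y\}$ spans all the summands (a) and (c). The state of a test $\{y,z\}$ spans all of them except the one on which $h_z$ lives, because every cell other than those of $y$ and $z$ is complete in this state. On that summand, the span of the state is $\ker h_z$. Moreover, $Z_z$ is the only one of the sets $Z_j$ that misses this state. This proves (G2).

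After the gate, copy $0$ of every summand is unchanged. For an open $z$ linked to $y$, the other copies of $R_z\oplus Q_z$ form the new summand (c) of $z$, and copy $0$ of $Q_z$ is set aside for $z$. All other copies that meet an open label lie in $M_b$. So the description holds with $\beta$ replaced by $\beta/N$.

\subsubsection*{Stage 2: Separating the tests}
Now only controls are open, and each test has at least one. We add a key $b^*$, which is a demand by itself.

Write $M=M^0\oplus F$, where the summand $F$ consists of all copies of the $F_e$ over all controls $e$. Let $Y_0\subseteq M^0$ be spanned by the parts in $M^0$ of the closed messages. Adding the parts of the controls of $\sigma$ gives a subspace $Y_\sigma\subseteq M^0$. Put $\mu_\sigma\coloneqq\dim(Y_\sigma/Y_0)$. Only the summands $Q$ of the panels contribute to $\mu_\sigma$, so $\mu_\sigma\le\sum_y\ell_y$.

For any control $e$, call the copy of $F_e$ in which all later coins are off its \emph{pure copy}. It has dimension at least $N^{-\Lambda}\dim F_e$. Its type consists of $e$ and all later controls of the same test. By~\eqref{eq:F}, the pure copy for the first control of $\sigma$ contains a summand $R_\sigma$ of dimension $\mu_\sigma/(N-1)$. Write $F=F'\oplus\bigoplus_\sigma R_\sigma$.

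Add a coin, and a summand of type $\{b^*\}$ whose dimension is the old dimension of $M$. Let $M_{b^*}$ consist of this summand, all copies of $M^0$, and the copies of $F'$ in which the coin is on. Put
\[
\ell_{b^*}\coloneqq N\dim M_{b^*}-\dim Y_0.
\]
Then $\ell_{b^*}\ge\dim M_{b^*}$, and the following property holds.
\begin{itemize}
\item[(S)] $M$ is a direct sum of summands, each of which lies in $M_{b^*}$ or meets the controls of at most one test.
\end{itemize}

\subsubsection*{Stage 3: Closing the controls}
Treat the tests one at a time. While $\sigma$ has at least two open controls, add a panel whose targets are the two oldest. This panel has one new control. Close the two targets by gates, the older one first. When a single open control remains, close it by a root panel and a gate.

Consider one of these gates, with target $y$. Let $Y$ be the span of all messages other than the open controls, and define $r$ by
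\[
(N-1)r=\dim(M_y\cap M_{-y})-\dim(M_y\cap Y).
\]
By (S), $M_y\cap Y$ does not change when the open controls of other tests are added to $Y$. For a root panel, this gives $r=0$ and $g(y|T_\tau)=p_y$ for all $\tau\ne\sigma$, and we use no summands $R_j$.

Otherwise we use one index $j$. Let $Z_j$ be the set of the other open controls of $\sigma$, and take $R_j$ inside the pure copy for the oldest of them. That control was created after $y$, so~\eqref{eq:F} leaves enough room. There is a map $h_j$ that vanishes on $Y$ and on the open controls of other tests and is onto on $M_y\cap M_{-y}$. This is (G1). For $\tau\ne\sigma$, the state $T_\tau$ contains every message spanning $Y$ and no open control of $\sigma$. Hence $g(y|T_\tau)=p_y+(N-1)r$, which is (G2).

These panels and gates join only summands that belong to $\sigma$, so (S) is preserved. At the end of Stage 3, all messages are closed.

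\subsubsection*{Placing the messages on a line}
The demands form disjoint chains of the following four shapes, where $c$ denotes a panel key, $b$ a gate key, and $e$ a control:
\begin{gather*}
c\;\,v\;\,b\;\,\underline{y\;\,s\;\,\bar y}\;\,b\;\,v\;\,c,\qquad
c\;\,e\;\,b\;\,\underline{v\;\,c\;\,v}\;\,b\;\,e\;\,c,\\
c\;\,e\;\,b\;\,v\;\,c,\qquad\text{a single key}.
\end{gather*}
Each underlined triple is a demand, and so is each adjacent pair not contained in such a triple. Insert empty messages before the last member of each pair or triple, so that it spans exactly $D$ positions. Put $D-1$ empty messages between the chains and at both ends. Apart from the inserted messages, every demand is now a block $W_j$, and every block is contained in a demand.

The instance in Proposition~\ref{prop:ach} is the one obtained from the reference core, and $\Gamma\coloneqq Ng([1:K])$ for that core.

\subsection{Proof of Achievable Rate}
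Call the step from a set $T$ to $T\setminus W$ \emph{tight} if
\begin{equation}\label{eq:tight}
Ng(T)=\ell(T\cap W)+g(T\setminus W).
\end{equation}
Later operations do not change $g$ on sets of existing messages. We show, for any core, that each operation can be undone by tight steps leading from the new state of a test $\sigma$ to its old state $T_\sigma$.

\emph{Panels.} The riders kept by $\sigma$ are all attached to one key $c$, or there are none. Remove $c$ and these riders first, and then remove the other keys one at a time. For a control $e$ of $\sigma$ we have $A_e\subseteq M_{T_\sigma}$, and a rider's part of $P_i$ lies in $M_c$. So the riders add exactly $\sum_i\dim\Phi_i=\sum_i\ell_i/N$ to the dimension of the state. If a subspace $Y$ is the same in all copies of the coin of a key $c$, then $N\dim(M_c+Y)=\ell_c+\dim Y$. Hence every step is tight.

\emph{Gates.} For a set $T$ of old messages, counting the dimension in each copy gives
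\[
Ng(T\cup\{b\})=\kappa+g(T)-(N-1)\sum_{j:\,(Z_j\cup\cP)\cap T=\emptyset}r_j.
\]
The new state is $T\cup\{b\}$, where $T=T_\sigma\cup\{y,v\}$.

If $\sigma$ does not keep $y$, then $T$ misses $\cP$. By (G2) and~\eqref{eq:lb}, the right side equals $\kappa+p_y+g(T_\sigma)=\ell_b+\ell_y+g(T_\sigma)$. So the step with $W=\{b,y\}$ is tight.

If $\sigma$ keeps $y$, then $T$ meets $\cP$ or $r=0$, and $g(v|T_\sigma)=p_v$. By (G4), the right side equals $\kappa+p_v+g(T_\sigma)=\ell_b+\ell_v+g(T_\sigma)$. So the step with $W=\{b,v\}$ is tight.

\emph{The key $b^*$.} Let $\phi$ be the dimension of the part of $M_{T_\sigma}$ in $F'$. Then
\begin{align*}
g(T_\sigma)&=\dim Y_0+\mu_\sigma+\phi+\dim R_\sigma,\\
Ng(T_\sigma\cup\{b^*\})&=N\dim M_{b^*}+\phi+N\dim R_\sigma.
\end{align*}
The difference is $\ell_{b^*}$, so this step is tight.

\emph{The core.} For $\sigma=\{y,z\}$, the state in the core spans every copy of $V$ in which a third cell is on. Therefore
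\[
g(T_\sigma)=\Delta\Bigl(1-\frac1{N^m}\Bigr)-\frac{\gamma(d_y+d_z)}{N^{m-1}}-\frac{\gamma^2d_{yz}}{N^{m-2}}.
\]
When $d_{yz}=\min(d_y,d_z)$, the number $Ng(T_\sigma)$ equals
\[
(N-1)\Bigl(\sum_{k=0}^{m-1}\frac{\Delta}{N^k}-\frac{\min(d_y,d_z)}{N^{m-2}}-\frac{\max(d_y,d_z)}{N^{m-1}}\Bigr).
\]
This is the value of the cells taken in nonincreasing order of uncovered length. The smaller tests are covered by the same formulas, with the missing $d$'s set to zero.

Telescoping~\eqref{eq:tight} for the reference core now shows that the sequence of every test has value $\Gamma$. So the instance encodes the specification.

Every length in the construction, and the final value of $Ng([1:K])$, was computed from the $d_y$ and $d_{yz}$ alone. For fixed $d_y$, the formulas are affine in the $d_{yz}$. Thus any uniform core with $d_{yz}=\min(d_y,d_z)$ on all links gives the same lengths and has $Ng([1:K])=\Gamma$.

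\subsection{Proof of Correctness}
In this subsection the core is uniform. We say that an arrangement \emph{serves} $W$ if, for each $n\in\mathbb Z_N$, there are automorphisms $\varphi_{n,i}$ of $M_i$ for $i\notin W$, and linear maps $\varphi_{n,i}$ from a space of dimension $\ell_i$ to $M_i$ for $i\in W$, such that
\[
\sum_i\varphi_{n,i}(\xi_i)=0\ \text{ for all }n\quad\Longrightarrow\quad\xi_i=0\ \text{ for all }i\in W.
\]
This property is preserved by taking direct powers and by adding summands. We will show that the final arrangement serves every demand.

\begin{lemma}\label{lem:hall}
Fix automorphisms $\varphi_{n,i}$ for $i\notin W$. Let $I\subseteq M^N$ be the space of all tuples $\bigl(\sum_{i\notin W}\varphi_{n,i}(\xi_i)\bigr)_n$, and put $J_S\coloneqq\dim(I\cap M_S^N)$. If $\ell(S)\le Ng(S)-J_S$ for all $S\subseteq W$, then $M$ serves $W$.
\end{lemma}

\begin{proof}
The image of $M_S^N$ in $M^N/I$ has dimension $Ng(S)-J_S$. By Rado's theorem on independent transversals~\cite{Oxley}, the images of the $M_i^N$ contain independent subspaces of dimensions $\ell_i$. Lift them to $M_i^N$.
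\end{proof}

\begin{lemma}\label{lem:erase}
Let $M=M'\oplus F$, where $F$ has type $\{i\}$ and $i\notin W$. Suppose that $M_i=F\oplus A\oplus A'$, with $A,A'\subseteq M'$ and $\dim A\le\dim F$. If $M'$ serves $W$ when its $i$th subspace is replaced by $A'$, then $M$ serves $W$.
\end{lemma}

\begin{proof}
Extend $\varphi_{n,i}$ to $F\oplus A$ by the identity for $n\ne1$. For $n=1$, extend it by an automorphism that exchanges $A$ with a subspace of $F$. The $F$-components of the equations for $n=0$ and $n=1$ force the component of $\xi_i$ in $F\oplus A$ to vanish. The remaining equations are those of $M'$.
\end{proof}

We describe this as \emph{erasing} $i$ from $A$.

\emph{Old demands.} Every operation keeps the old demands served, because the new messages can be erased from the copies of the old space. A gate key or $b^*$ is erased using its new summand. A control $e$ is erased from $A_e$ using $F_e$, by~\eqref{eq:private}. A panel key is erased using the copy of $P_0$ in which only its own coin is on. The copies of this kind have total dimension $(N-1)\delta\ge\delta$.

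\emph{Cells.} At server $n$, shift the coin of the cell by $n$. This preserves the subspaces of all other cells. Every copy is moved to the off position at some server, so $J_S=0$. Since $\ell(S)\le Ng(S)$ for every subset $S$ of the cell, Lemma~\ref{lem:hall} applies.

\emph{Panel demands.} Let $W$ consist of a key $c$ and its riders. On the summand formed by the copies, all messages outside $W$ are invariant under shifting the coin of $c$. As for a cell, this lets us recover $N\dim M_c=\ell_c$ symbols of $c$, with the riders in $W$ mapped to zero there. For a rider $i\in W$, erase all other riders from $\Phi_i$, using~\eqref{eq:private}. Then $\Phi_i$ carries $N\dim\Phi_i=\ell_i$ symbols of $i$ without interference.

\emph{Gate demands.} Let $W=\{b,y\}$. Write $h_j=(h_{j,1},\dots,h_{j,N-1})$, and put $h_{j,0}\coloneqq0$. For $u$ in the old space, with component $u'$ in $M'$, define
\[
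\theta_n(u)\coloneqq u+\sum_jh_{j,n}(u').
\]
By (G1), $\theta_n$ is an automorphism that preserves $M_i$ for every $i\ne y$. At server $n$, apply $\theta_n$ in every copy and shift the new coin by $n$. The interference in copy $t$ is then $\theta_n(u_{t+n})$, for some $u_t\in M_{-y}$, $t\in\mathbb Z_N$.

Suppose that this interference lies in $M_W$ at every server. Copy $0$ at server $n$ shows that $u_n'\in M_y$ and that the $Q_j$-components of $u_n$ vanish. Hence no $u_t$ has a $Q_j$-component. Within $R_j\oplus Q_j$, the space $M_W$ is zero or a graph. So, for all $t$ and $n$, the $R_j$-component of $\theta_n(u_t)$ vanishes. Taking $n=0$ shows that $u_t=u_t'$, and the other values of $n$ give $h_j(u_t)=0$. By (G1),
\[
J_W\le\dim M_y-p_y-(N-1)r.
\]
On the other hand, $Ng(W)=\kappa-(N-1)r+\dim M_y$. Therefore
\[
Ng(W)-J_W\ge\kappa+p_y=\ell_b+\ell_y.
\]
For $S=\{b\}$, we have $Ng(\{b\})=Ng(W)-\ell_y$ and $J_S\le J_W$, so the condition of Lemma~\ref{lem:hall} holds. For $S=\{y\}$, a tuple in $I$ is determined by its first entry, so $J_S\le\dim M_y$. Hence $Ng(S)-J_S\ge(N-1)\dim M_y\ge\ell_y$. Thus $\{b,y\}$ is served.

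For $W=\{b,v\}$, exchange the roles of $R_j$ and $Q_j$. In place of the $h_j$, use the projection onto the summand in (G3), identified with $\bigoplus_jQ_j^{N-1}$. The same argument gives $Ng(W)-J_W\ge\kappa+p_v$, which is $\ell_b+\ell_v$ by (G4). The singleton conditions follow in the same way, since $\dim M_v=\ell_v$.

\emph{The demand $\{b^*\}$.} For each $\sigma$, choose a linear map $h_\sigma:M^0\to R_\sigma^{N-1}$ whose kernel meets $Y_\sigma$ in $Y_0$, and put $h_{\sigma,0}\coloneqq0$. At server $n$, modify each control of $\sigma$ by adding $h_{\sigma,n}$ of its $M^0$-component. This is an automorphism of the control's subspace, which contains $R_\sigma$. Then shift the new coin by $n$ for all messages.

Suppose that the interference lies in $M_{b^*}$ at every server. The shift forces its $F'$-component to vanish. Only the controls of $\sigma$ meet $R_\sigma$, and the $R_\sigma$-components force their joint contribution to lie in $Y_0$. Hence $J_{\{b^*\}}\le\dim Y_0$, and Lemma~\ref{lem:hall} applies.

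\subsection{Proof of Privacy}
Fix a demand $W$ and maps $\varphi_{n,i}$ that serve it. Every message has $\ell_i\ge\dim M_i$. For $i\in W$, both surjectivity of $\varphi_{n,i}$ and the serving condition are nonempty Zariski-open conditions on these maps. After passing to a finite extension of $\F_q$, we may therefore assume that all the $\varphi_{n,i}$ are onto. A linear scheme over the extension is also $\F_q$-linear.

For $i\notin W$, the user chooses a uniformly random linear surjection $G_i$ from the space of $X_i$ onto $M_i$. For $i\in W$, the user chooses a uniformly random automorphism $G_i$ of the space of $X_i$. These choices are independent. Server $n$ receives the maps $\varphi_{n,i}G_i$ and returns
\[
A_n=\sum_i\varphi_{n,i}G_i(X_i).
\]
Each server sees independent uniformly random surjections onto the spaces $M_i$, whatever the demand. So the scheme is private. It is correct because $M$ serves $W$, and its cost is $Ng([1:K])$. A block contained in a demand is retrieved using the queries for that demand.

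\subsection{Completing the Proofs}
\begin{proof}[Proof of Proposition~\ref{prop:ach}]
Take a realization or an approximate realization with scale $t$. Over an extension field, a generic linear map places it in a space of dimension $\Delta t$ without changing the dimensions in~\eqref{eq:real}. In the approximate case, change each subspace by $o(t)$ dimensions so that the first two equations of~\eqref{eq:real} hold exactly.

Let $V$ be the dual space, with dimensions divided by $t$. For each cell, extend $U_y\oplus U_{\bar y}$ to a decomposition into three parts and take the dual decomposition of $V$. Then $V^y$ is the annihilator of $U_y$, so $d_{yz}=\dim(U_y\cap U_z)/t$.

For a realization, $d_{yz}=\min(d_y,d_z)$ on all links. The resulting scheme has the required lengths and cost $\Gamma$. For an approximate realization, $d_{yz}\to\min(d_y,d_z)$. We obtain schemes whose message lengths tend to $\ell_i$ and whose costs tend to $\Gamma$. Padding with zeros, they retrieve messages of lengths $(1-o(1))\ell_i$. Rescaling $L$ gives costs tending to $\Gamma$.
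\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:ach} to the specification of Lemma~\ref{lem:spec}, and put $R\coloneqq\max_j\ell(W_j)/\Gamma$. Since $\Gamma$ is the value of a sequence, $R\ge R^*$. Both equivalences follow from Propositions~\ref{prop:conv} and~\ref{prop:ach}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
K\"uhne and Yashfe proved that it is undecidable whether a matroid is multilinear over any fixed field~\cite[Theorem~1.3]{KY1}, and whether a matroid is almost multilinear~\cite[Theorem~9.10]{KY2}. A finite family of subspaces over any field can be specialized to a finite field with the same dimensions of sums. So the second problem is the case in which $\cQ$ contains all prime powers.

Given a matroid, compute $R$ and $R^*$. If $R>R^*$, both questions have a negative answer by Theorem~\ref{thm:main}. If $R=R^*$, they are equivalent to (i) and to the first question of Theorem~\ref{thm:undec}, respectively. This proves both undecidability claims.

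For fixed $q$ and $L$, a linear query can be replaced by its row space, and there are finitely many row spaces. The least cost is then the value of a finite rational linear program in the probabilities of the correct query tuples. A computable bound on $L$ would therefore decide (i). This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonlinear}]
The Fano matroid is representable in characteristic $2$, and the non-Fano matroid in every odd characteristic. There is a linear inequality that holds for the rank functions of all subspace families in odd characteristic and fails for the Fano matroid. There is another that holds in characteristic $2$ and fails for the non-Fano matroid~\cite{BKL}. Hence neither matroid is almost multilinear over the fields of the opposite parity, and Theorem~\ref{thm:main} gives the first statement.

For the second, take the disjoint union of the two specifications. Form two versions of it. In the first, set $d_y=0$ on the non-Fano part; in the second, set $d_y=0$ on the Fano part. They are realizable over $\F_2$ and $\F_3$, respectively. The construction gives them the same messages, the same blocks, and the same sequences in (E2), with different lengths and with values $\Gamma_1$ and $\Gamma_2$.

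Add the two length vectors. The resulting instance encodes the original disjoint union with value $\Gamma\coloneqq\Gamma_1+\Gamma_2$. That specification has no approximate realization over the finite fields, since a subsequence would use fields of a single parity. By Proposition~\ref{prop:conv}, the costs of all linear schemes are bounded away from $\Gamma$.

On the other hand, split each message according to the two length vectors. Encode the first part injectively in binary and the second in ternary, and run the two linear schemes independently, with repetition. The overhead vanishes as $L\to\infty$, so the cost tends to $\Gamma$. Since $\Gamma$ is the value of a sequence, $C=R^*$.
\end{proof}

\section{An Illustrative Example}
The full instances are large, so we illustrate a single gate with $N=2$ and one index $j$. It has a target $y$, a counterweight $v$, a message $z$ linked to $y$, and one control $e$. We keep only four one-dimensional summands: one of type $\{y,z\}$ that supports $h_j$, the summand $R_j$ of type $\{z\}$, the summand $Q_j$ of type $\{e\}$, and one of type $\{e,v\}$. We omit $F_b$, which is needed only for the older demands.

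After the coin is added, $y$ and $v$ have two symbols each, $z$ and $e$ have four each, and $b$ has six. Table~\ref{tab:gate} shows the answers for the demand $\{b,y\}$. A subscripted letter denotes a coordinate of that message in a private, uniformly random basis.

\begin{table}[t]
\renewcommand{\arraystretch}{1.15}
\centering
\caption{Answers at a gate for the demand $\{b,y\}$}
\label{tab:gate}
\begin{tabular}{|c|c|c|}
\hline
Coin & Server 0 & Server 1\\
\hline\hline
off & $y_1+z_1$ & $y_2+z_3$\\
 & $z_2$ & $(z_4+z_3)$\\
 & $e_1$ & $e_3$\\
 & $v_1+e_2$ & $v_2+e_4$\\
\hline
on & $y_2+z_3+b_1$ & $y_1+z_1+b_4$\\
 & $z_4+b_2$ & $(z_2+z_1)+b_5$\\
 & $e_3+b_2$ & $e_1+b_5$\\
 & $v_2+e_4+b_3$ & $v_1+e_2+b_6$\\
\hline
\end{tabular}
\end{table}

Server 1 sees the two copies exchanged, and the parenthesized sums come from $\theta_1$. The user first cancels $e_3$ and $e_1$ to obtain $b_2$ and $b_5$. These reveal $z_4$ and $z_2+z_1$, and hence $z_3$ and $z_1$. The first row now gives $y_1$ and $y_2$. The symbols $b_1,b_3,b_4,b_6$ follow by subtracting answers of the other server.

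Each server sees the same pattern of sums, with independent coordinates of each message. Exchanging $y$ with $v$ and $z$ with $e$ preserves this pattern and gives the answers for $\{b,v\}$. Thus one query distribution serves both demands. The small summand $R_j$ lets the user cancel the interference on $y$ in the first case, and $Q_j$ does the same for $v$ in the second.

\begin{thebibliography}{99}
\bibitem{PCBR} M.~Issa and A.~Heidarzadeh, ``Private contiguous-block retrieval,'' arXiv:2605.05169, 2026.
\bibitem{SJ} H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, 2017.
\bibitem{VBU} S.~Vithana, K.~Banawan, and S.~Ulukus, ``Semantic private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~4, 2022.
\bibitem{CWJ} Z.~Chen, Z.~Wang, and S.~A. Jafar, ``The asymptotic capacity of private search,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~8, 2020.
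\bibitem{PSSR} M.~Issa and A.~Heidarzadeh, ``Private structured-subset retrieval,'' arXiv:2605.05160, 2026.
\bibitem{BU} K.~Banawan and S.~Ulukus, ``Multi-message private information retrieval: Capacity results and near-optimal schemes,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~10, 2018.
\bibitem{DFZ} R.~Dougherty, C.~Freiling, and K.~Zeger, ``Insufficiency of linear coding in network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~8, 2005.
\bibitem{ESG} S.~El~Rouayheb, A.~Sprintson, and C.~Georghiades, ``On the index coding problem and its relation to network coding and matroid theory,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~7, 2010.
\bibitem{BKL} A.~Blasiak, R.~Kleinberg, and E.~Lubetzky, ``Lexicographic products and the power of non-linear network coding,'' in \emph{Proc. IEEE FOCS}, 2011.
\bibitem{KY1} L.~K\"uhne and G.~Yashfe, ``Representability of matroids by $c$-arrangements is undecidable,'' \emph{Israel J. Math.}, vol.~252, 2022; arXiv:1912.06123.
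\bibitem{KY2} L.~K\"uhne and G.~Yashfe, ``On entropic and almost multilinear representability of matroids,'' arXiv:2206.03465, 2022.
\bibitem{SJmulti} H.~Sun and S.~A. Jafar, ``Multiround private information retrieval: Capacity and storage overhead,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~8, 2018.
\bibitem{TSCstorage} C.~Tian, H.~Sun, and J.~Chen, ``A Shannon-theoretic approach to the storage-retrieval tradeoff in PIR systems,'' arXiv:2301.02155, 2023.
\bibitem{TSC} C.~Tian, H.~Sun, and J.~Chen, ``Capacity-achieving private information retrieval codes with optimal message size and upload cost,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~11, 2019.
\bibitem{Oxley} J.~Oxley, \emph{Matroid Theory}, 2nd~ed. Oxford University Press, 2011.
\end{thebibliography}

\end{document}
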